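# A short proof of the existence of supporting prices in infinite horizon discrete time models

Claude

*Autonomous unpublished manuscript*

Keywords: *Convex optimization, Euler inclusion, supporting prices.*

We give an elementary proof of Flåm's characterization of optimality for convex Bolza problems over bounded sequences. Suppose that the optimal value is finite and that the costs have a summable upper bound on a tube of fixed width around an optimal path. Then equilibrium prices exist, are summable, and form a compact set. All three facts follow from one inequality, without integral functionals, singular parts or weak compactness theorems. The tube is needed only in the rate of change, and the compactness obtained is in norm.

## 1. Introduction

The subject of this note is the problem

$$(P)\qquad \text{minimize } L(x)=\sum_{t=1}^{\infty}L_t(x_{t-1},\Delta x_t)$$

over bounded sequences $x=(x_t)_{t\ge0}$ in $R^n$. Here $\Delta x_t=x_t-x_{t-1}$, and each $L_t:R^n\times R^n\to(-\infty,\infty]$ is convex and not identically $+\infty$. Two assumptions are in force throughout.

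(A) For every bounded $x$, the negative parts of the numbers $L_t(x_{t-1},\Delta x_t)$ are summable.

(B) The optimal value $\inf(P)$ is finite.

These are the assumptions of Flåm (1983), except that lower semicontinuity is dropped and the feasibility tacit there is made explicit.

Flåm characterized optimal paths by the Euler inclusion

$$(\Delta p_t,p_t)\in\partial L_t(x_{t-1},\Delta x_t)\quad\text{for all }t\ge1,\tag{1}$$

where $p$ is a summable price sequence and $p_0=0$. The harder part of his result is that such prices exist. For this he assumed that there are an optimal path $x$, a number $\epsilon>0$ and a summable sequence $(\alpha_t)$ with

$$L_t(x_{t-1}+u,\Delta x_t+v)\le\alpha_t\quad\text{for }|u|\le\epsilon,\ |v|\le\epsilon,\ t\ge1.\tag{2}$$

He obtained summability and weak compactness of the prices by citing the theory of convex integral functionals in Rockafellar (1971).

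We replace that theory with one observation: along a fixed path, a perturbation changes the cost only at the dates where it is non-zero. Only the case $u=0$ of (2) is used. The one result we quote is the following textbook fact (Ekeland and Temam 1976, Chapter I, Lemma 2.1 and Proposition 5.2). Remark 1 shows that its finite-dimensional case is enough.

(F) *A convex function from a normed space to $[-\infty,\infty]$ which is finite at $0$ and bounded above near $0$ has a continuous subgradient at $0$.*

Section 2 recalls the motivating model, and § 3 proves the characterization. Sections 4 and 5 draw consequences for the dual problem and for the model. Earlier work is discussed in § 6.

## 2. A harvesting model

In Flåm's fishery the stock $x_t\ge0$ and the catch $c_t\ge0$ obey $x_t=f_{t-1}(x_{t-1})-c_t$, and $x_0\ge 0$ is prescribed. The manager maximizes $\sum_t\delta^t\pi_t(x_{t-1},c_t)$, where $0<\delta<1$. Put $L_t=-\delta^t\pi_t$ where the constraints of period $t$ hold, and $L_t=+\infty$ elsewhere. Then $L_t$ is convex if $f_{t-1}$ and $\pi_t$ are concave and $\pi_t$ is non-decreasing in the catch.

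Since $x_0$ is prescribed, (2) fails at $t=1$ for every $u\ne0$. The restriction to $u=0$ removes this obstacle, as we show in § 5.

## 3. The optimality conditions

We prove Flåm's Theorems 1 and 2 in his order. Let $l_n^\infty$ denote the bounded sequences in $R^n$, with $\|y\|=\sup_t|y_t|$, and let $l_n^1$ denote the absolutely summable ones. Each $p\in l_n^1$ is identified with the functional $p\cdot y=\sum_{t\ge1}p_t\cdot y_t$. We write $ve_t$ for the sequence equal to $v\in R^n$ at date $t$ and to zero at all other dates. Define

$$\phi(y)=\inf_{x\in l_n^\infty}\sum_{t=1}^\infty L_t(x_{t-1},\Delta x_t+y_t),\qquad y\in l_n^\infty .$$

This series has a sum in $(-\infty,\infty]$. Indeed, its odd-numbered terms are unperturbed costs along one bounded path and its even-numbered terms along another, so (A) applies. The sum is jointly convex in $(x,y)$, and hence $\phi$ is convex. Also $\phi(0)=\inf(P)$.

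The set $\partial\phi(0)$ consists of all continuous linear functionals $\lambda$ on $l_n^\infty$ such that $\lambda(y)\le\phi(y)-\phi(0)$ for every $y$. When a path $x$ is given, we abbreviate

$$a_t=L_t(x_{t-1},\Delta x_t).$$

**Theorem 1**

*Assume (A) and (B). For $x\in l_n^\infty$ and $p\in l_n^1$, the inclusion (1) holds if and only if $x$ solves $(P)$ and $p\in\partial\phi(0)$.*

*Proof*

Suppose (1) holds. For bounded $x'$ and $y$, put $d=x'-x$. The subgradient inequality reads

$$L_t(x'_{t-1},\Delta x'_t+y_t)\ge a_t+p_t\cdot y_t+(p_t\cdot d_t-p_{t-1}\cdot d_{t-1}).$$

The brackets sum to zero, because $p_0=0$ and $p_t\cdot d_t\to0$. Hence $\phi(y)\ge L(x)+p\cdot y$ for all $y$. Taking $y=0$ shows that $L(x)=\phi(0)$, and then $p\in\partial\phi(0)$.

Conversely, let $x$ be optimal and $p\in\partial\phi(0)$. Fix $t\geq 1$ and $u,v\in R^n$. Use the path $x+ue_{t-1}$ with the perturbation $y=(u+v)e_t-ue_{t-1}$, omitting the last term of $y$ if $t=1$. Only the cost of period $t$ changes, so

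$$L_t(x_{t-1}+u,\Delta x_t+v)-a_t\ \ge\ \phi(y)-\phi(0)\ \ge\ p\cdot y=\Delta p_t\cdot u+p_t\cdot v .$$

This is (1). Q.E.D.

**Theorem 2**

*Assume (A) and (B), and let $x$ solve $(P)$. Suppose that for some $\epsilon>0$ and some absolutely summable sequence $(\alpha_t)$,*

$$L_t(x_{t-1},\Delta x_t+v)\le\alpha_t\quad\text{for }|v|\le\epsilon,\ t\ge1.\tag{3}$$

*Put $\beta_t=(\alpha_t-a_t)/\epsilon$. Then $\partial\phi(0)$ is a non-empty, norm compact (hence weakly compact) subset of $l_n^1$, contained in*

$$K=\{p:\ |p_t|\le\beta_t\text{ for all }t\ge1\}.$$

*Each of its elements satisfies (1) along every optimal path.*

*Proof*

The $\beta_t$ are non-negative by (3), and summable because $\sum_ta_t=\phi(0)$ is finite. Using the path $x$ in the definition of $\phi(y)$ gives

$$\phi(y)-\phi(0)\le\epsilon\sum_{t:\,y_t\ne0}\beta_t\qquad\text{when }\|y\|\le\epsilon.\tag{4}$$

Thus $\phi$ is bounded above near $0$, and $\partial\phi(0)$ is non-empty by (F).

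Let $\lambda\in\partial\phi(0)$, and define $p_t\in R^n$ by $p_t\cdot v=\lambda(ve_t)$. Applying (4) to $\pm\epsilon y/\|y\|$, for $y\neq 0$, gives

$$|\lambda(y)|\le\|y\|\sum_{t:\,y_t\ne0}\beta_t\qquad\text{for all }y\in l_n^\infty.\tag{5}$$

For $y=ve_t$ this yields $|p_t|\le\beta_t$. For the part of any $y$ after date $T$ it yields

$$\Big|\lambda(y)-\sum_{t\le T}p_t\cdot y_t\Big|\le\|y\|\sum_{t>T}\beta_t\longrightarrow0 .$$

Hence $\lambda=p\in K$.

The set $K$ is compact in $l_n^1$: every sequence in $K$ has a termwise convergent subsequence, and this converges in norm by dominated convergence. The subset $\partial\phi(0)$ is defined by the closed conditions $p\cdot y\le\phi(y)-\phi(0)$, so it is compact too. The last assertion follows from Theorem 1. Q.E.D.

Since (2) implies (3), this proves Flåm's theorem in full. The next two remarks are supplements and are not needed for it.

*Remark 1*

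The Hahn–Banach theorem in infinite dimensions can be avoided. Apply (F) to the restriction of $\phi$ to the finite-dimensional space of perturbations vanishing after date $T$. Extend the resulting subgradient by zeros to a sequence $p^T$. By (4), $p^T\in K$.

Let $p\in K$ be a limit point of $(p^T)$ as $T\to\infty$. Then $p\cdot y\le\phi(y)-\phi(0)$ for every finitely supported $y$. The second half of the proof of Theorem 1 uses only such $y$, so $p$ satisfies (1). The first half then gives $p\in\partial\phi(0)$.

*Remark 2*

Suppose that $x$ is optimal but that (3) is known only along some other bounded path $\bar x$. Then $\partial\phi(0)$ is still a non-empty, weakly compact subset of $l_n^1$.

To see this, note that $\phi\le\sum_t\alpha_t$ near $0$, so $\partial\phi(0)$ is non-empty and bounded. For $\lambda\in\partial\phi(0)$, the vectors $p_t$ defined above satisfy $\sum_t|p_t|\le\|\lambda\|$. Let $y$ vanish up to and including date $T\ge1$, with $\|y\|\le\epsilon$. Follow $x$ before date $T$ and $\bar x$ from date $T$ on, and use the perturbation $y+(x_T-\bar x_T)e_T$. The first $T$ costs are unchanged, so

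$$\lambda(y)\le\sum_{t>T}(\alpha_t-a_t)+|p_T|\,\|x-\bar x\| .$$

The right side tends to $0$, and as before $\lambda=p$. Finally, $\partial\phi(0)$ is weak* compact by the Banach–Alaoglu theorem, and the weak* topology of $(l_n^\infty)^*$ restricts to the weak topology of $l_n^1$.

## 4. The dual problem

Put $M_t(q,r)=\inf_{z,w}\{L_t(z,w)-q\cdot z-r\cdot w\}$ and consider

$$(D)\qquad\text{maximize } D(p)=\sum_{t=1}^\infty M_t(\Delta p_t,p_t)\quad\text{over }p\in l_n^1 .$$

**Corollary**

*Under the hypotheses of Theorem 2, $\max(D)=\min(P)$, and the solution set of $(D)$ is the compact set $\partial\phi(0)$.*

*Proof*

For $p\in l_n^1$, the quantity

$$g_t=a_t-(p_t\cdot x_t-p_{t-1}\cdot x_{t-1})-M_t(\Delta p_t,p_t)$$

lies in $[0,\infty]$ and vanishes exactly when (1) holds at date $t$. Summation gives $D(p)=\min(P)-\sum_tg_t$. Now apply Theorems 1 and 2. Q.E.D.

## 5. Interpretation of the prices

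Return to the model of § 2, assuming (A) and (B). Suppose that an optimal plan keeps every coordinate of $x_t$ and $c_t$ at least $\epsilon$ for $t\ge1$. Suppose also that, for some constant $m$,

$$\pi_t(x_{t-1},c_t)-\pi_t(x_{t-1},c_t-v)\le m\quad\text{for }|v|\le\epsilon,\ t\ge1 .$$

Then (3) holds with $\alpha_t=a_t+m\delta^t$, even though the initial stock is prescribed. Theorem 2 gives equilibrium prices whose current values are uniformly bounded:

$$|\delta^{-t}p_t|\le m/\epsilon .$$

By (1), in each period the plan maximizes discounted profit plus capital gain,

$$\delta^t\pi_t(x_{t-1},c_t)+p_t\cdot x_t-p_{t-1}\cdot x_{t-1},$$

subject only to that period's constraints.

## 6. Conclusions

The characterization and the use of $\phi$ are due to Flåm (1983), who extended the finite horizon theory of Rockafellar and Wets (1981). Weitzman (1973) obtained supporting prices by dynamic programming under different hypotheses.

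The established route to summable prices splits a functional on $L^\infty$ into an integrable part and a singular part (Yosida and Hewitt 1952), and then disposes of the singular part. This splitting underlies Rockafellar (1971), whose Corollary 2C is the result Flåm cites. It also underlies the multiplier theorems of Dechert (1982) and Le Van and Saglam (2004). The most streamlined version known to us is that of Pennanen and Perkkiö (2022, Lemma 13 to Corollary 15). Their setting is much more general, and their argument uses the splitting, a formula for the conjugate functional and, for compactness, Alaoglu's theorem.

Several of our ingredients are classical. The telescoping argument in Theorem 1 is the usual proof of sufficiency. Testing a price functional on the tails of sequences is familiar from Bewley (1972) and Prescott and Lucas (1972). Taking limits of finite horizon prices, as in Remark 1, goes back to Malinvaud (1953).

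The simplification is to keep track, in (4), of the dates at which the perturbation is non-zero. That one estimate gives existence, summability and compactness together, so the splitting, the conjugate formula and Alaoglu's theorem all disappear from the proof of Theorem 2. It also gives the explicit bound $|p_t|\le\beta_t$.
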